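\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\cir}[1]{[\![#1]\!]}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\jj}{\mathrm{j}}

\begin{document}
\title{When Does Time Variation Reduce the Capacity of a Gaussian ISI Channel with Interval Taps?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Moshksar's Gaussian intersymbol interference (ISI) channel, whose $i$th tap moves under an unknown law inside a known interval of radius $r_i$. Assuming that the box formed by the intervals excludes the zero filter, we determine exactly when the capacity is the same as for an unknown but constant filter. This happens if and only if one vertex of the box satisfies an explicit quadratic inequality against every other vertex. The capacity is then the water-filling capacity of that vertex, and deterministic codes achieve it however fast the taps move. In all other cases, rare bursts of a second filter make the capacity strictly smaller. We also prove a spectral lower bound that holds at all radii and powers. For a centre filter without spectral nulls, we find the capacity loss to leading order when the power $P$ tends to infinity and $P\|r\|^2$ tends to zero. For such a filter, with proportionally shrinking radii and under explicit nondegeneracy conditions, the largest power at which time variation is free has order $\|r\|^{-1}$, or $\|r\|^{-1/2}$ in the minimum-phase case. The main tools are a commutator identity for banded matrices and Talagrand's transportation inequality.
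\end{abstract}

\section{Introduction}
\subsection{Summary of prior art}
A Gaussian ISI channel with a known constant filter has the water-filling capacity~\cite{HM}. If the filter is constant but is only known to lie in a given set, the capacity is given by the max--min formula of Root and Varaiya~\cite{RV}; see~\cite{LC} for closed forms under norm constraints. Moshksar~\cite{Mo} allows each tap to move inside an interval under an unknown law. Using a typicality decoder tuned to the centres of the intervals, he obtains a lower bound for small radii $r_i$. It stops growing at a power $P_{sat}$ of order $\|r\|^{-2}$. He also shows that rates must saturate if all code symbols are at least a fixed multiple of $\sqrt P$ in size.

This model is an arbitrarily varying channel (AVC) with memory and a multiplicative state. For a finite memoryless AVC, the random-code capacity is the compound capacity of the convex hull~\cite{BBT}, and deterministic codes attain it once they attain any positive rate~\cite{Ah}. The Gaussian AVCs in~\cite{CN,PS,HK} have an additive jammer. Multiplicative uncertainty is usually handled by counting the fluctuation of the channel as noise~\cite{Me,LS}, and rates for a decoder tuned to a wrong constant filter appear in~\cite{HSMM}. When the law of the channel is known but its realization is not, there are asymptotic results at high power~\cite{KL} and for small perturbations~\cite{Or}. We know of no exact evaluation of a positive capacity in the model of~\cite{Mo} with nonzero radii.

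The closest earlier idea is the \emph{one-sided set} of Abbe and Zheng~\cite{AZ}. One-sidedness of a set of memoryless channels ensures that the decoder tuned to the worst member serves all the others. Our criterion is a Gaussian spectral form of this condition. Without memory, the expected decoding score is a sum over time, so such a condition also covers states that vary. With ISI the expected score couples the taps at different times, and that reasoning fails.

\subsection{Summary of contributions}
The loss studied in~\cite{Mo} has two sources: the filter may be worse than the nominal one, and it may move. We separate them by asking:

\textit{For which centres, radii and powers does the motion of the taps cost nothing?}

Theorem~\ref{t2} gives a complete answer. A test involving only the constant filters at the vertices of the box is sufficient against every motion of the taps. The same test is necessary, whatever code is used. When it is passed, we obtain the capacity exactly. Theorem~\ref{t1} gives a lower bound that needs no smallness assumption, is tight whenever the test is passed, and is at least as large as the water-filling bounds of~\cite{Mo}. Theorem~\ref{t3} measures the cost of motion for filters without spectral nulls at large powers well below $P_{sat}$.

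Achievability rests on Lemma~\ref{rowcol}. For a suitably tuned decoder, the expected score of a time-varying channel matrix is an average of scores of constant filters, plus the squared norm of a commutator. These filters are the rows and the columns of the matrix, and all of them lie in the box. The converse uses the fact that a good code has a nearly Gaussian output. This idea, and its combination with transportation inequalities, are taken from~\cite{SV,PV}.

Section~II states the results and Section~III works out their consequences. Sections~IV and~V describe and analyze the decoder, and Section~VI collects final remarks. The converse and the remaining proofs are in the appendices.

\subsection{Notations}
Rates are in nats unless stated otherwise, $\jj=\sqrt{-1}$ and $x^+=\max\{x,0\}$. Random quantities are bold. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $D(\cdot\|\cdot)$ for relative entropy, $\delta_h$ for a point mass and $p_{\mathsf G}(\cdot\,;\Sigma)$ for the density of $\mathcal N(0,\Sigma)$. For a $2\pi$-periodic function $u$ and a filter $h\in\mathbb R^{k+1}$, put
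\[
\av{u}:=\frac1{2\pi}\int_0^{2\pi}u(\omega)\,d\omega,\qquad f_h(\omega):=\sum_{i=0}^kh_ie^{\jj i\omega}.
\]
If $u$ is continuous and $u(-\omega)=\overline{u(\omega)}$, then $\cir u$ is the real $n\times n$ circulant matrix with eigenvalues $u(2\pi l/n)$, arranged so that $\cir{f_h}$ is cyclic convolution with $h$. Thus $\cir u\cir{u'}=\cir{uu'}$, $\cir u^T=\cir{\bar u}$ and $\|\cir u\|\le\max|u|$. Also $\tr\cir u=n\av u+o(n)$, uniformly when $u$ depends continuously on a parameter in a compact set. The letter $K$ denotes a constant that may change from line to line.

\section{System model and summary of results}
Let $k\ge1$ and $P>0$. The channel of~\cite{Mo} is
\begin{equation}
\by_t=\sum_{i=0}^k\boldsymbol h_{t,i}\bx_{t-i}+\bz_t,\qquad t=1,\dots,n+k,
\end{equation}
where $\bx_t=0$ outside $1\le t\le n$, $\E\|\bx\|^2\le nP$, and the $\bz_t$ are independent $\mathcal N(0,1)$. At every time the filter $(\boldsymbol h_{t,0},\dots,\boldsymbol h_{t,k})$ lies in the box
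\[
\B:=\prod_{i=0}^k[c_i-r_i,c_i+r_i],\qquad r_i\ge0 .
\]
The tap array is independent of the message and the noise, and its law is otherwise arbitrary. A rate is achievable if one sequence of deterministic codes has vanishing average error probability under every such law. The capacity $C^*$ is the supremum of achievable rates. Our codes have vanishing error uniformly over the laws, so all results also hold if uniformity is required. Clearly $C^*=0$ if $0\in\B$. \emph{We assume throughout that $0\notin\B$.}

Let $\mathcal S$ be the set of continuous, even, $2\pi$-periodic functions $S\ge0$ with $\av S\le P$, and put
\[
G(S,h):=\tfrac12\av{\ln(1+S|f_h|^2)}.
\]
The capacity of a known constant filter $h\neq0$ is $C_0(h):=\max_SG(S,h)=G(S_h,h)$, where
\[
S_h:=(\Theta_h-|f_h|^{-2})^+,\qquad \av{S_h}=P .
\]
Our benchmark is the classical formula for an unknown time-invariant filter,
\begin{equation}
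C_{TI}:=\max_{S\in\mathcal S}\min_{h\in\B}G(S,h)\ \le\ \min_{h\in\B}C_0(h).
\end{equation}
We take this as a definition and use no coding theorem for it.

For a probability measure $\mu$ on $\B$, let $\E_\mu$ denote the average over $h\sim\mu$. Set $f_\mu:=\E_\mu f_h$ and $\kappa_\mu:=\E_\mu|f_h-f_\mu|^2$, and define
\begin{equation}
C_L:=\min_\mu\max_{S\in\mathcal S}\frac12\av{\ln\Big(1+\frac{S|f_\mu|^2}{1+S\kappa_\mu}\Big)}.
\end{equation}

\begin{thm}\label{t1}
For every box with $0\notin\B$ and every $P>0$, we have $0<C_L\le C^*\le C_{TI}$.
\end{thm}
\begin{proof}
Section~V proves the lower bound and Appendix~A the upper bound.
\end{proof}

Moving taps carry energy from one frequency to another. Even so, the penalty in $C_L$ at a given frequency involves only the power spent at that frequency. Our main result is the following.

\begin{thm}\label{t2}
For every box with $0\notin\B$ and every $P>0$, the following are equivalent.
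\begin{enumerate}[(a)]
\item $C^*=C_{TI}$.
\item $C^*=\min_{h\in\B}C_0(h)$.
\item There is a vertex $v$ of $\B$ such that, for every vertex $w$ of $\B$,
\begin{equation}\label{crit}
\av{S_v^2\,|f_w-f_v|^2}\le2\av{S_v\re\frac{f_w-f_v}{f_v}},
\end{equation}
where the integrand on the right is zero wherever $S_v=0$.
\end{enumerate}
When they hold, $v$ is the unique minimizer of $C_0$ on $\B$ and
\begin{equation}\label{exact}
C^*=C_L=C_0(v)=\tfrac12\av{\ln\max\{\Theta_v|f_v|^2,1\}}.
\end{equation}
\end{thm}
\begin{proof}
Section~V shows that (c) implies (a), (b) and (\ref{exact}). Theorem~\ref{t1} shows that (b) implies (a). Appendix~A shows that (a) implies (c), and proves uniqueness.
\end{proof}

In particular, whenever the motion of the taps is free, so is the ignorance of their values. The next result estimates the cost when it is not free.

\begin{thm}\label{t3}
Assume $\alpha:=\min_\omega|f_c(\omega)|>0$. There is $\zeta_0>0$, depending only on $c$, such that if $P\ge4/\alpha^2$ and $P\|r\|^2\le\zeta_0$, then with $g_i:=\frac{\partial C_0}{\partial h_i}(c)$,
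\begin{align}
C_0(c)-C_{TI}&=\sum_{i=0}^kr_i|g_i|+O(\|r\|^2),\label{l1}\\
C_{TI}-C^*&=\frac1{2P}\sum_{i=0}^k\big((Pr_i-|g_i|)^+\big)^2+O(\|r\|^2+P^2\|r\|^4).\label{l2}
\end{align}
The implied constants depend only on $c$.
\end{thm}
\begin{proof}
This is proved in Appendix~B.
\end{proof}

The two main terms add up to at least $P\|r\|^2/2$. Hence they give the loss $C_0(c)-C^*$, which~\cite{Mo} bounds from above, with vanishing relative error as $P\to\infty$ and $P\|r\|^2\to0$.

\section{Exploring the Criterion in Theorem~\ref{t2}}
Write a vertex as $v_i=c_i-\sigma_ir_i$ with $\sigma_i=\pm1$, and define
\[
\gamma_i(h):=\av{S_h\re(e^{\jj i\omega}/f_h)}.
\]
Any other vertex is obtained by adding $2\sigma_ir_i$ to the coordinates in some set $\mathcal A$. So (\ref{crit}) becomes
\begin{equation}\label{sub}
\Big\langle S_v^2\,\Big|\sum_{i\in\mathcal A}\sigma_ir_ie^{\jj i\omega}\Big|^2\Big\rangle\le\sum_{i\in\mathcal A}\sigma_ir_i\gamma_i(v)\qquad\text{for all }\mathcal A\subseteq\{0,\dots,k\}.
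\end{equation}
Singletons give a necessary test. The bound $S_v\le\Theta_v$ and Parseval's identity give a sufficient one. With $i$ ranging over the taps that have $r_i>0$, these are
\begin{align}
\text{necessary:}&\quad\sigma_i\gamma_i(v)\ge r_i\av{S_v^2}\ge r_iP^2,\label{nec}\\
\text{sufficient:}&\quad\sigma_i\gamma_i(v)\ge r_i\Theta_v^2.\label{suf}
\end{align}

\begin{coro}
The exact formula (\ref{exact}) holds in each of the following cases.
\begin{enumerate}[(i)]
\item $c\neq0$ and $P$ are fixed, all $\gamma_i(c)$ are nonzero, and $r$ is sufficiently small. Here $\sigma_i=\operatorname{sgn}\gamma_i(c)$.
\item $c$ and $r$ are fixed, $c_i>r_i$ for all $i$, and $P$ is sufficiently small. Here $v=c-r$.
\end{enumerate}
\end{coro}
\begin{proof}
Part (i) follows from (\ref{suf}), since $\Theta_h$ and $\gamma_i(h)$ are continuous in $h\ne0$. In (ii), $|f_v|$ has its only maximum at $\omega=0$ modulo $2\pi$. As $P\to0$, the support of $S_v$ shrinks to this point, $\max S_v\to0$ and $\gamma_i(v)/P\to1/f_v(0)>0$. The left side of (\ref{sub}) is at most $P(\max S_v)(\sum_ir_i)\sum_{i\in\mathcal A}r_i$, so (\ref{sub}) holds for small $P$.
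\end{proof}

Define the \emph{critical power} $P_{crit}:=\sup\{P:C^*=C_{TI}\}$, with $\sup\emptyset=0$. It is finite whenever $r\ne0$. Indeed, $|f_v|^{-2}\le\Theta_v$ where $S_v>0$, so $|\gamma_i(v)|\le P\sqrt{\Theta_v}$. Since $\Theta_v/P\to1$, the test (\ref{nec}) fails at every vertex for large $P$.

Now let $\alpha>0$, $\sum_ir_i\le\alpha/2$ and $P\ge4/\alpha^2$. For $h\in\B$ we have $|f_h|^{-2}\le4/\alpha^2\le P$, so water-filling uses the whole band. Put
\[
J(h):=\av{|f_h|^{-2}},\qquad a_i(h):=\av{e^{\jj i\omega}/f_h},\qquad b_i(h):=\frac12\frac{\partial J}{\partial h_i}(h).
\]
These are real and do not depend on $P$, and
\begin{equation}\label{full}
\Theta_h=P+J(h),\qquad C_0(h)=\av{\ln|f_h|}+\tfrac12\ln\Theta_h,\qquad\gamma_i(h)=\Theta_ha_i(h)+b_i(h).
\end{equation}

\begin{coro}
Fix $c$ with $\alpha>0$ and a vector $r^\circ$ with positive entries. Let $r=\varepsilon r^\circ$ and $\varepsilon\downarrow0$.
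\begin{enumerate}[(i)]
\item If $a_i(c)\ne0$ for all $i$, then $P_{crit}\sim\min_i|a_i(c)|/r_i$.
\item If $\sum_ic_iz^i$ has no zero in $|z|\le1$ (minimum phase) and $b_i(c)\neq0$ for all $i\ge1$, then $P_{crit}\sim\min_{i\ge1}\sqrt{|b_i(c)|/r_i}$.
\end{enumerate}
\end{coro}
\begin{proof}
Let $P_*$ be the claimed expression, which tends to infinity, and fix $0<\eta<1$. In (i), $\gamma_i(v)=P(a_i(c)+o(1))$ uniformly over the vertices and over $P\ge(1-\eta)P_*$. In (ii), the vertices are also minimum phase for small $\varepsilon$. Cauchy's formula gives $a_0(v)=1/v_0$ and $a_i(v)=0$ for $i\ge1$. Thus $\gamma_0(v)\sim P/c_0$ and $\gamma_i(v)=b_i(c)+o(1)$ for $i\ge1$.

In both cases, for small $\varepsilon$, (\ref{nec}) fails at every vertex for all $P\ge(1+\eta)P_*$. At $P=(1-\eta)P_*$, (\ref{suf}) holds for the vertex whose signs $\sigma_i$ are those of the $\gamma_i$.
\end{proof}

Case (i) includes $c=(\frac14,1,\frac14)$, for which $a_1=2/\sqrt3$ and $a_0=a_2=2-4/\sqrt3$.

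For case (ii), take the example of~\cite{Mo}: $c=(1,0.5,0.5)$ and all $r_i=0.001$. On this box $|f_h|^{-2}\le4.64$, and the variance formula for a second-order autoregression gives
\[
J(h)=\frac{h_0+h_2}{(h_0-h_2)\big((h_0+h_2)^2-h_1^2\big)}\approx1.5 .
\]
So (\ref{full}) holds for all $P\ge4$. All the $\gamma_i$ are then positive on $\B$, and (\ref{nec}) leaves only $v=c-r$. At this vertex
\[
J\approx1.50175,\quad\gamma_0>3,\quad\gamma_1\approx0.3756,\quad\gamma_2\approx0.8754,\quad P^2\le\av{S_v^2}\le P^2+5 .
\]
For $\mathcal A=\{1\}$, (\ref{sub}) reads $\av{S_v^2}\le1000\gamma_1$. On every other nonempty $\mathcal A$ the average of the $\gamma_i$ exceeds $0.62$, so (\ref{sub}) holds if $\Theta_v^2\le620$. Therefore
\[
C^*=\ln0.999+\tfrac12\ln(P+J(v))\qquad\text{for }4\le P\le19.2,
\]
and $C^*<C_{TI}$ for every $P\ge19.4$. The critical power lies between $12.8$ and $12.9$~dBW, about $40$~dB below $P_{sat}=53.47$~dBW. At $P=10$ the true loss $C_0(c)-C^*$ is about $0.0013$ bit, while the bound in~\cite[Corollary~1]{Mo} is about $0.20$ bit.

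Finally, we compare $C_L$ with the two bounds in~\cite[Proposition~1]{Mo}. Each uses the water-filling spectrum $S$ of $c$ at some power $P'\le P$. Put $r_s=\sum_ir_i$, $\beta=\max|f_c|$ and $\varphi=r_s(r_s+2\beta)\max S/(1+\alpha^2\min S)$. Each bound requires $\varphi<1$ and is at most
\begin{equation}\label{old}
G(S,c)+\tfrac12\ln(1-\varphi)-\ln\big(1+\tfrac{k+1}2\|r\|^2P'\big).
\end{equation}
For every $\mu$ we have $\E_\mu|f_h|^2\ge|f_c|^2-2\beta r_s$, and so $1+S\,\E_\mu|f_h|^2\ge(1-\varphi)(1+S|f_c|^2)$. Also $\kappa_\mu\le r_s^2\le(k+1)\|r\|^2$, so Jensen's inequality bounds $\frac12\av{\ln(1+S\kappa_\mu)}$ by the last logarithm in (\ref{old}). Hence $C_L$ is at least (\ref{old}).

\section{The Decoder Structure}
The transmitter adds a cyclic prefix of length $k$, and the receiver keeps the $n$ outputs that follow the prefix. The channel becomes
\begin{equation}\label{cyc}
\by=\boldsymbol H\bx+\bz,\qquad\boldsymbol H_{t,t-i}=\boldsymbol h_{t,i}\quad(0\le i\le k),
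\end{equation}
with indices modulo $n$ and all other entries zero. Let $\mathcal H$ be the set of possible values of $\boldsymbol H$. Each $H\in\mathcal H$ satisfies $\|H\|\le\sum_i(|c_i|+r_i)$.

The next lemma supplies the parameters of the decoder. Its second case is needed for the converse.

\begin{lem}\label{saddle}
Let $\phi_\mu(\omega,s)$, for $s\ge0$, be either
\[
\phi_\mu^L=\frac12\ln\Big(1+\frac{s|f_\mu|^2}{1+s\kappa_\mu}\Big)\qquad\text{or}\qquad\phi_\mu^{TI}=\frac12\E_\mu\ln(1+s|f_h|^2).
\]
Then $V(\mu):=\max_{S\in\mathcal S}\av{\phi_\mu(\cdot,S)}$ is well defined and positive, and it has a minimizer $\mu$. For this $\mu$ there are a maximizing $S$ with $\av S=P$ and a number $\Theta>0$ such that
\begin{gather}
\partial_s\phi_\mu(\omega,S(\omega))\le\frac1{2\Theta},\quad\text{with equality where }S(\omega)>0,\label{kkt}\\
\frac{d}{d\epsilon}\av{\phi_{(1-\epsilon)\mu+\epsilon\delta_h}(\cdot,S)}\Big|_{\epsilon=0}\ge0\quad\text{for all }h\in\B.\label{first}
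\end{gather}
\end{lem}
\begin{proof}
This is proved in Appendix~C.
\end{proof}

Take $(\mu,S,\Theta)$ from the case $\phi=\phi^L$, and set
\[
N:=1+S\kappa_\mu,\qquad\Omega:=N+S|f_\mu|^2,\qquad\Sigma:=\cir S .
\]
At $s=S$ we have $2s\,\partial_s\phi_\mu^L=1/N-1/\Omega$. Thus (\ref{kkt}) gives
\begin{equation}\label{dual}
\frac1N-\frac1\Omega=\frac S\Theta .
\end{equation}
The left side is familiar as the reverse-link covariance in uplink--downlink duality~\cite{Liu}. What matters here is that it is proportional to the input spectrum.

Draw $\lceil e^{nR}\rceil$ independent codewords $\bx^{(m)}\sim\mathcal N(0,\Sigma)$, and define the score
\begin{equation}
\imath(x,y):=\ln\frac{p_{\mathsf G}(y-\cir{f_\mu}x;\cir N)}{p_{\mathsf G}(y;\cir\Omega)}.
\end{equation}
For a fixed $\eta>0$, the decoder outputs $m$ if it is the only index with $\imath(\bx^{(m)},\by)>n(R+\eta)$. Under a constant filter $h$, the expected score of the transmitted codeword is $n\Gamma(h)+o(n)$, uniformly on $\B$, where
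\begin{equation}\label{Gam}
\Gamma(h):=\frac12\av{\ln\frac\Omega N+\frac{1+S|f_h|^2}{\Omega}-\frac{1+S|f_h-f_\mu|^2}{N}}.
\end{equation}
Along the segment in (\ref{first}), the derivatives of $\Omega$ and $N$ at $\epsilon=0$ are $1+S|f_h|^2-\Omega$ and $1+S|f_h-f_\mu|^2-N$. Hence, for any $\mu$ and $S$,
\begin{equation}\label{der}
\frac{d}{d\epsilon}\av{\phi^L_{(1-\epsilon)\mu+\epsilon\delta_h}(\cdot,S)}\Big|_{\epsilon=0}=\Gamma(h)-\av{\phi^L_\mu(\cdot,S)}.
\end{equation}
For our choice of $\mu$ and $S$, (\ref{first}) therefore says that
\begin{equation}\label{GL}
\Gamma(h)\ge C_L\qquad\text{for all }h\in\B .
\end{equation}

\section{Error Analysis}
Let $R>0$ and $R+2\eta<C_L$. Fix $H\in\mathcal H$ and suppose $\bx^{(1)}$ is sent. A type~I error occurs if its score does not exceed the threshold. A type~II error occurs if the score of another codeword does.

\subsection{The probability of the type I error}
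A matrix $H\in\mathcal H$ has $n$ \emph{row filters} $h^{(t)}:=(h_{t,i})_{i=0}^k$ and $n$ \emph{column filters} $\tilde h^{(t)}:=(h_{t+i,i})_{i=0}^k$. A column filter mixes taps from different times. It still belongs to $\B$, because $\B$ is a product set.

\begin{lem}\label{rowcol}
Let $A$ and $\Sigma$ be real circulant matrices with $\Sigma$ symmetric, let $\lambda\ge0$, and put $\Psi(H):=\tr(AH^T)-\lambda\tr(\Sigma H\Sigma H^T)$. For every $H\in\mathcal H$,
\begin{equation}\label{comm}
\Psi(H)=\frac1{2n}\sum_{t=1}^n\Big(\Psi(\cir{f_{h^{(t)}}})+\Psi(\cir{f_{\tilde h^{(t)}}})\Big)+\frac\lambda2\|\Sigma H-H\Sigma\|_F^2 .
\end{equation}
In particular, $\Psi(H)\ge\min_{h\in\B}\Psi(\cir{f_h})$.
\end{lem}
\begin{proof}
Define
\[
\Psi_1(H):=\tr(AH^T)-\lambda\|H\Sigma\|_F^2,\qquad\Psi_2(H):=\tr(AH^T)-\lambda\|\Sigma H\|_F^2 .
\]
The Frobenius inner product of $\Sigma H$ and $H\Sigma$ is $\tr(\Sigma H\Sigma H^T)$. Expanding the square gives
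\[
\Psi(H)=\tfrac12\Psi_1(H)+\tfrac12\Psi_2(H)+\tfrac\lambda2\|\Sigma H-H\Sigma\|_F^2 .
\]
Circulant matrices commute with $\Sigma$, so $\Psi=\Psi_1=\Psi_2$ on them.

Now $\Psi_1(H)$ is a sum of $n$ terms, the $t$th of which depends only on row $t$ of $H$. This row equals row $t$ of $\cir{f_{h^{(t)}}}$. For a circulant matrix the $n$ terms are equal. So the $t$th term is $\frac1n\Psi(\cir{f_{h^{(t)}}})$. The same argument, with columns in place of rows, applies to $\Psi_2$.
\end{proof}

\begin{proposition}\label{typeI}
The type I error probability is $O(1/n)$, uniformly over $H\in\mathcal H$.
\end{proposition}
\begin{proof}
Put $E=H-\cir{f_\mu}$. Then
\begin{align*}
\E\,\imath(\bx^{(1)},\by)&=\tfrac12\tr\cir{\ln(\Omega/N)}+\tfrac12\tr\big(\cir{1/\Omega}(I_n+H\Sigma H^T)\big)-\tfrac12\tr\big(\cir{1/N}(I_n+E\Sigma E^T)\big)\\
&=d_n+\tr\big(\cir{Sf_\mu/N}H^T\big)-\tfrac12\tr\big(\cir{1/N-1/\Omega}H\Sigma H^T\big),
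\end{align*}
where $d_n$ does not depend on $H$. By (\ref{dual}), this is $d_n+\Psi(H)$ with $\lambda=1/(2\Theta)$. By Lemma~\ref{rowcol}, its minimum over $\mathcal H$ is attained at a constant filter. By (\ref{GL}), it is at least $nC_L-o(n)$.

The score is a constant plus $\boldsymbol\nu^T\Phi\boldsymbol\nu$, where $\boldsymbol\nu\sim\mathcal N(0,I_{2n})$ and $\Phi$ is symmetric. Since $N,\Omega\ge1$ and the norms of $H$, $E$ and $\Sigma$ are bounded, so is $\|\Phi\|$. The variance is therefore $2\tr(\Phi^2)\le Kn$, and Chebyshev's inequality finishes the proof.
\end{proof}

\subsection{The probability of the type II error}
For $m\ne1$ the codeword $\bx^{(m)}$ is independent of $\by$. Since $\cir\Omega=\cir N+\cir{f_\mu}\Sigma\cir{f_\mu}^T$, we have $\E\exp\imath(\bx^{(m)},y)=1$ for every $y$. By Markov's inequality and the union bound, the type~II error probability is at most $e^{-n\eta}$.

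\subsection{Completing the achievability proofs}
The error probability of the ensemble thus vanishes uniformly over $\mathcal H$. Appendix~D converts the ensemble into deterministic codes that meet the power constraint. This proves $C^*\ge C_L$, and $C_L>0$ by Lemma~\ref{saddle}.

Now let $v\in\B$, and form $\Gamma$ in (\ref{Gam}) from $\mu=\delta_v$ and $S=S_v$. Then $N=1$, and $\Omega=\Theta_v|f_v|^2$ wherever $S_v>0$. Expanding $|f_h|^2$ around $f_v$ gives
\begin{equation}\label{Gv}
\Gamma(h)-C_0(v)=\frac1{2\Theta_v}\av{2S_v\re\frac{f_h-f_v}{f_v}-S_v^2|f_h-f_v|^2}.
\end{equation}
This is concave in $h$. If $v$ satisfies (\ref{crit}), it is nonnegative at the vertices and hence on all of $\B$. The function
\[
\phi^L_\mu=-\frac12\ln\Big(1-\frac{s|f_\mu|^2}{1+s\,\E_\mu|f_h|^2}\Big)
\]
is convex in $\mu$, being an increasing convex function of a quadratic-over-linear one. The tangent bound at $\delta_v$ and (\ref{der}) give $\av{\phi_\mu^L(\cdot,S_v)}\ge\E_\mu\Gamma(h)\ge C_0(v)$ for every $\mu$. Consequently
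\[
C_0(v)\le C_L\le C^*\le C_{TI}\le\min_{h\in\B}C_0(h)\le C_0(v).
\]
So (c) implies (a), (b) and (\ref{exact}).

\section{Summary and concluding remarks}
For interval taps, finitely many inequalities between constant filters decide whether time variation reduces the capacity. When they hold, the capacity is the water-filling capacity of one vertex. When they fail, no code reaches $C_{TI}$. In that case we have the bounds of Theorem~\ref{t1} and, in its range, the estimate of Theorem~\ref{t3}, but the exact capacity remains open. We also do not claim that the powers at which $C^*=C_{TI}$ always form an interval.

The product structure of the box is essential. Suppose instead that the filter is confined to the segment from $v=(1,\frac12)$ to $w=v+\ell(1,-1)$. For large $P$ we have $\gamma_0(v)>\gamma_1(v)$, so some $\ell>0$ gives equality in (\ref{crit}). Thus $v$ passes the vertex test. Consider the bursts of Appendix~A with $\mu=\delta_v$ and length $T=1$. The quantity $\frac1n\tr(A_v\cir{S_v})$ defined there tends to
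\[
\frac1{2\Theta_v}\av{S_v(S_v-P)|f_w-f_v|^2}=\frac{\ell^2}{2\Theta_v}\Big(-\frac43P+O(1)\Big)<0 .
\]
Steps 2 and 3 in the proof of Proposition~\ref{burst} then give a capacity strictly below $C_0(v)$. So the vertex test is not sufficient for general convex sets of filters.

\section*{Appendix A; The converse parts of Theorems~\ref{t1} and~\ref{t2}}
Append a bounded number of zeros, at least $k$, to every codeword, and call the new length $n$. The channel is then (\ref{cyc}) with $\E\|\bx\|^2\le nP$. By Fano's inequality, codes that achieve a rate $R$ satisfy $R\le\liminf\frac1nI(\bx;\by)$ under every tap law.

\subsection*{A. A decomposition of the mutual information}
Fix $S\in\mathcal S$, a reference filter $h\in\B$ and any tap law. Put $\Omega_h:=1+S|f_h|^2$ and $\bxi:=(\boldsymbol H-\cir{f_h})\bx$. Insert the densities $p_{\mathsf G}(y-\cir{f_h}x;I_n)$ and $p_{\mathsf G}(y;\cir{\Omega_h})$ into the definition of mutual information. This gives
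\begin{equation}\label{master}
I(\bx;\by)=L+U+D_z-D_y,
\end{equation}
where
\begin{align*}
L&:=\tfrac12\tr\cir{\ln\Omega_h-S|f_h|^2/\Omega_h}+\tfrac12\E\,\bx^T\cir{|f_h|^2/\Omega_h}\bx,\\
U&:=\E\,\bxi^T\cir{f_h/\Omega_h}\bx-\tfrac12\E\,\bxi^T\cir{1-1/\Omega_h}\bxi,\\
D_z&:=\E\,D\big(P_{\bxi+\bz|\bx}\,\|\,\mathcal N(0,I_n)\big),\qquad D_y:=D\big(P_{\by}\,\|\,\mathcal N(0,\cir{\Omega_h})\big).
\end{align*}
All terms are finite because $\bx$ has a finite second moment.

Talagrand's inequality~\cite{Ta} states that any law $Q$ on $\mathbb R^n$ can be coupled with $\mathcal N(0,I_n)$ so that the mean squared distance is at most $2D(Q\|\mathcal N(0,I_n))$. After a linear change of variables, and on an enlarged probability space, it yields $\by^*\sim\mathcal N(0,\cir{\Omega_h})$ with
\begin{equation}\label{tal}
\E\|\by-\by^*\|^2\le2(\max\Omega_h)D_y .
\end{equation}

For the rest of this appendix, take $(\mu,S,\Theta)$ from Lemma~\ref{saddle} with $\phi=\phi^{TI}$. Constants $K$ depend only on $\B$, $P$ and $S$. Condition (\ref{first}) says that $G(S,h)\ge V(\mu)$ for all $h\in\B$. On the other hand, $\min_hG(S',h)\le V(\mu)$ for every $S'\in\mathcal S$. Hence $C_{TI}=V(\mu)$, and $G(S,h)=C_{TI}$ for $\mu$-almost every $h$. Condition (\ref{kkt}) says that $\E_\mu(|f_h|^2/\Omega_h)\le1/\Theta$, with equality where $S>0$. So, uniformly over inputs,
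\begin{equation}\label{EL}
\E_\mu L\le nC_{TI}-\frac{nP}{2\Theta}+\frac{\E\|\bx\|^2}{2\Theta}+o(n)\le nC_{TI}+o(n).
\end{equation}

We will attach a tap law to each $h$ and write $I_h$ for the resulting mutual information. The input does not depend on $h$. By Fano's inequality and Fatou's lemma,
\begin{equation}\label{fano}
C^*\le\limsup_{n\to\infty}\ \sup_{\E\|\bx\|^2\le nP}\tfrac1n\E_\mu I_h,
\end{equation}
where $n$ may be restricted to multiples of any fixed integer. If the law attached to $h$ is the constant filter $h$, then $U=D_z=0$. This proves $C^*\le C_{TI}$.

\subsection*{B. Inputs whose output is nearly Gaussian}
\begin{lem}\label{stab}
For each $\eta>0$ there are $\zeta>0$ and $K_\eta<\infty$ such that the following holds for all large $n$. Suppose $\E\|\bx\|^2\le nP$, and for some $h\in\B$ there is $\by^*\sim\mathcal N(0,\cir{\Omega_h})$ with $\E\|\cir{f_h}\bx+\bz-\by^*\|^2\le\zeta n$. Then:
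\begin{enumerate}[(i)]
\item $|\E\,\bx^TA\bx-\tr(A\cir S)|\le\eta n\|A\|$ for every $n\times n$ matrix $A$;
\item $\bx=\bx'+\bx''$, where $\E(\bx'_t)^4\le K_\eta$ for all $t$ and $\E\|\bx''\|^2\le\eta n$.
\end{enumerate}
\end{lem}
\begin{proof}
For $\tau>0$ put $\psi=|f_h|^2/(|f_h|^2+\tau)$ and $W=\cir{\overline{f_h}/(|f_h|^2+\tau)}$, so that $\|W\|^2\le1/\tau$. Let $\by^0=\cir{f_h}\bx+\bz$. Then $W\by^0=\cir\psi\bx+W\bz$, while $W\by^*$ has covariance $\cir{\psi^2S}+WW^T$. Compare the expected quadratic forms of these two vectors. The noise contributions cancel because $\bz$ is independent of $\bx$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{q1}
\big|\E(\cir\psi\bx)^TA\cir\psi\bx-\tr(A\cir{\psi^2S})\big|\le Kn\|A\|\sqrt\zeta/\tau .
\end{equation}
Take $A=I_n$, and use $(1-\psi)^2\le1-\psi^2$ and $\av S=P$. This yields
\begin{equation}\label{q2}
\tfrac1n\E\|\bx-\cir\psi\bx\|^2\le\av{(1-\psi^2)S}+K\sqrt\zeta/\tau+o(1).
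\end{equation}
Each $f_h$ has finitely many zeros, so $\av{(1-\psi^2)S}$ decreases to $0$ as $\tau\downarrow0$. By Dini's theorem the convergence is uniform on $\B$. Choosing $\tau$ and then $\zeta$ makes the bounds (\ref{q1}) and (\ref{q2}) as small as required. The left side of (i) exceeds that of (\ref{q1}) by at most
\[
2\|A\|\big(nP\,\E\|\bx-\cir\psi\bx\|^2\big)^{1/2}+\|A\|\tr\cir{(1-\psi^2)S},
\]
so (i) follows. For (ii), take $\bx'=W\by^*-W\bz$ and $\bx''=\bx-\cir\psi\bx+W(\by^0-\by^*)$. Each $\bx'_t$ is a difference of two centred Gaussian variables of variance at most $K/\tau$.
\end{proof}

\subsection*{C. Rare bursts}
For $h,w\in\B$ define
\[
\Delta(h,w):=\tfrac12\av{\Omega_w/\Omega_h-1-S|f_w-f_h|^2}.
\]

\begin{proposition}\label{burst}
If $\E_\mu\Delta(h,w)<0$ for some $w\in\B$, then $C^*<C_{TI}$.
\end{proposition}
\begin{proof}
Write $\E_\mu\Delta(h,w)=-6\lambda$. Divide time into blocks of length $T$, and let $n$ be a multiple of $T$. Attach the following law to $h$: independently in each block, the filter is $w$ with probability $\epsilon$ and $h$ otherwise. Let $\Pi_l$ be the coordinate projection onto block $l$, and let $F=\cir{f_w-f_h}$. Then $\bxi=\sum_l\boldsymbol\theta_l\Pi_lF\bx$ with independent Bernoulli$(\epsilon)$ variables $\boldsymbol\theta_l$.

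\emph{Step 1: the choice of $T$.} Let $M=\cir{1-1/\Omega_h}$, and write $X_T=\sum_l\Pi_lX\Pi_l$ for any matrix $X$. Averaging over the $\boldsymbol\theta_l$ gives
\begin{equation}\label{Ue}
|U-\epsilon\,\E\,\bx^TA_h\bx|\le K\epsilon^2n,\qquad A_h:=F^T\cir{f_h/\Omega_h}-\tfrac12F^TM_TF,
\end{equation}
and $\|A_h\|\le K$. If $M_T$ were replaced by $M$, then $\tr(A_h\cir S)$ would equal $n\Delta(h,w)+o(n)$. The replacement changes this trace by at most $K\sqrt n\,\|M-M_T\|_F$.

The functions $1-1/\Omega_h$ are equicontinuous with values in $[0,1]$. Given $\eta'>0$, each is within $\eta'$ of its Fej\'er mean $u$ of some degree $d$ that does not depend on $h$. The matrix $\cir u-\cir u_T$ has at most $2dn/T$ nonzero rows, each of norm at most $1$. The map $X\mapsto X-X_T$ contracts the Frobenius norm. Hence $\|M-M_T\|_F\le(\eta'+\sqrt{2d/T})\sqrt n$. We can therefore fix $T$ so that, for large $n$ and all $h$,
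\begin{equation}\label{trA}
\tr(A_h\cir S)\le n(\Delta(h,w)+\lambda).
\end{equation}

\emph{Step 2: good inputs satisfy Lemma~\ref{stab}.} Given $\bx$, the blocks of $\bxi+\bz$ are independent. So $D_z=\sum_l\E\,d_\epsilon(\Pi_lF\bx)$, where
\begin{equation}\label{de}
d_\epsilon(u):=D\big((1-\epsilon)\mathcal N(0,I_n)+\epsilon\mathcal N(u,I_n)\,\big\|\,\mathcal N(0,I_n)\big)\le\min\big\{\tfrac\epsilon2\|u\|^2,\ \epsilon^2e^{\|u\|^2}\big\}.
\end{equation}
The first bound follows from convexity. The second follows from $D\le\chi^2=\epsilon^2(e^{\|u\|^2}-1)$. In particular $D_z$, $|U|$ and $\E\|\bxi\|^2$ are all at most $K\epsilon n$.

Call an input \emph{good} if $\E_\mu I_h\ge n(C_{TI}-\epsilon)$. For a good input and large $n$, (\ref{master}) and (\ref{EL}) give $\E_\mu D_y\le K\epsilon n$. So some $h$ has $D_y\le K\epsilon n$. For this $h$, (\ref{tal}) gives $\E\|\cir{f_h}\bx+\bz-\by^*\|^2\le K\epsilon n$. Thus Lemma~\ref{stab} applies with any prescribed $\eta$ once $K\epsilon\le\zeta$. Its conclusions concern only the input, so we may use them for all $h$.

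\emph{Step 3: a sharper bound for good inputs.} For $u=u'+u''$ and $\Lambda>0$,
\[
d_\epsilon(u)\le\epsilon^2e^\Lambda+2\epsilon\|u''\|^2+8\epsilon\|u'\|^4/\Lambda .
\]
If $\|u\|^2\le\Lambda$, this follows from the second bound in (\ref{de}). Otherwise use the first bound, noting that either $\|u\|^2\le4\|u''\|^2$ or $\|u\|^2\le\|u\|^4/\Lambda\le16\|u'\|^4/\Lambda$.

Apply this with $u'=\Pi_lF\bx'$ and $u''=\Pi_lF\bx''$. Each row of $F$ has at most $k+1$ nonzero entries, all bounded, so
\[
D_z\le\epsilon n\big(\epsilon e^\Lambda+K\eta+KTK_\eta/\Lambda\big).
\]
Combine this with (\ref{master}), (\ref{EL}), (\ref{Ue}), (\ref{trA}) and Lemma~\ref{stab}(i), and drop $-D_y$. Every good input satisfies
\[
\tfrac1n\E_\mu I_h\le C_{TI}+\epsilon\big(-5\lambda+K\eta+KTK_\eta/\Lambda+\epsilon(K+e^\Lambda)\big)+o(1).
\]
Choose $\eta$, then $\Lambda$, then $\epsilon$, so that each of the three positive terms in the parentheses is at most $\lambda$ and $K\epsilon\le\zeta$. For large $n$ every input, good or not, then has $\frac1n\E_\mu I_h\le C_{TI}-\epsilon\min\{1,\lambda\}$. Now apply (\ref{fano}).
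\end{proof}

\subsection*{D. Proof that (a) implies (c)}
Put $\rho=\Omega_h/\Omega_w$. Expanding the square and using $S|f_h|^2=\Omega_h-1$ and $S|f_w|^2=\Omega_w-1$, we find
\[
S\Omega_h\Omega_w\Big|\frac{f_w}{\Omega_w}-\frac{f_h}{\Omega_h}\Big|^2=S|f_w-f_h|^2+2-\rho-\frac1\rho .
\]
Therefore, for any nonzero $S\in\mathcal S$,
\begin{equation}\label{back}
G(S,w)-G(S,h)-\Delta(h,w)=\frac12\Big\langle\rho-1-\ln\rho+S\Omega_h\Omega_w\Big|\frac{f_w}{\Omega_w}-\frac{f_h}{\Omega_h}\Big|^2\Big\rangle\ge0 .
\end{equation}
Equality forces $\rho=1$, and then $f_w=f_h$ on the open set $\{S>0\}$. Since these are trigonometric polynomials, it forces $w=h$.

Assume $C^*=C_{TI}$. By Proposition~\ref{burst}, $\E_\mu\Delta(h,w)\ge0$ for all $w\in\B$. Pick $v\in\B$ with $G(S,v)=C_{TI}$, and average (\ref{back}) over $h\sim\mu$ with $w=v$. The left side averages to at most $0$, so $\mu=\delta_v$. Now (\ref{kkt}) gives $S=S_v$, and $\Delta(v,w)$ is the expression (\ref{Gv}) evaluated at $w$. Thus (\ref{crit}) holds for every $w\in\B$.

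If $v\pm d\in\B$ for some $d\ne0$, then
\[
\Delta(v,v+d)+\Delta(v,v-d)=-\av{S_v^2|f_d|^2}/\Theta_v<0,
\]
a contradiction. So $v$ is a vertex, and (c) holds.

Finally, let $v$ be any vertex as in (c), and let $w\in\B\setminus\{v\}$. By (\ref{back}) with $S=S_v$,
\[
C_0(w)\ge G(S_v,w)>C_0(v)+\Delta(v,w)\ge C_0(v).
\]
This proves uniqueness.

\section*{Appendix B; Proof of Theorem~\ref{t3}}
Here constants depend only on $c$. Take $\zeta_0\le1$ small enough to force $\sum_ir_i\le\alpha/2$. Then (\ref{full}) holds on $\B$, with $J(h)\le4/\alpha^2$ and $P\le\Theta_h\le2P$. Put
\[
q(h):=\sum_i\big(r_i^2-(h_i-c_i)^2\big)\le\|r\|^2 .
\]
We first show that
\begin{equation}\label{mid}
C^*=\min_{h\in\B}\big(C_0(h)-\tfrac P2q(h)\big)+O(\|r\|^2+P^2\|r\|^4).
\end{equation}

\emph{Lower bound.} If $\mu$ has mean $h$, then $\av{\kappa_\mu}$ is the sum of the tap variances, which is at most $q(h)$. Hence
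\[
\av{\phi^L_\mu(\cdot,S_h)}\ge C_0(h)-\tfrac12\av{S_h\kappa_\mu}\ge C_0(h)-\tfrac12(P+J(h))q(h).
\]
Theorem~\ref{t1} now gives the lower bound in (\ref{mid}).

\emph{Upper bound.} Fix $h\in\B$. Let all the $\boldsymbol h_{t,i}$ be independent, with values $c_i\pm r_i$ and means $h_i$. Apply (\ref{master}) with $S=S_h$, so that $1-1/\Omega_h=S_h/\Theta_h$. Given $\bx$, the $\bxi_t$ are independent and centred, and $\E\|\bxi\|^2=q(h)\E\|\bx\|^2$. Hence
\begin{align}
L+U&=nC_0(h)-\frac{nP}{2\Theta_h}+\frac{1-Pq(h)}{2\Theta_h}\E\|\bx\|^2+o(n)\notag\\
&\le n\big(C_0(h)-\tfrac P2q(h)+K\|r\|^2\big)+o(n),\label{LU}
\end{align}
where we used $Pq(h)\le1$ and $P^2/\Theta_h\ge P-J(h)$.

Next let $\boldsymbol e$ be a centred real variable with $|\boldsymbol e|\le u$, and add independent $\mathcal N(0,1)$ noise to it. The divergence of the sum from $\mathcal N(0,1)$ is at most $u^2/2$, by convexity. It is also at most $\chi^2=\E\exp(\boldsymbol e\tilde{\boldsymbol e})-1$, where $\tilde{\boldsymbol e}$ is an independent copy, and this is at most $u^4$ if $u\le1$. If $u\le u'+u''$ with $u',u''\ge0$, the divergence is therefore at most $\min\{u^2,u^4\}\le16(u')^4+4(u'')^2$. Since $|\bxi_t|\le2\sum_ir_i|\bx_{t-i}|$, any splitting $\bx=\bx'+\bx''$ gives
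\[
D_z\le K\|r\|^4\sum_t\E(\bx'_t)^4+K\|r\|^2\,\E\|\bx''\|^2 .
\]
With $\by^*$ from (\ref{tal}), take $\bx'=\cir{1/f_h}(\by^*-\bz)$ and $\bx''=\cir{1/f_h}(\by-\by^*-\bxi)$. Then $\E(\bx'_t)^4\le KP^2$ and $\E\|\bx''\|^2\le KP(D_y+n\|r\|^2)$. Since $P\ge4/\alpha^2$,
\[
D_z\le KnP^2\|r\|^4+KP\|r\|^2D_y .
\]
If $K\zeta_0\le1$, the last term is absorbed by $-D_y$ in (\ref{master}). Together with (\ref{LU}) and Fano's inequality, this proves (\ref{mid}).

\emph{Evaluation.} By (\ref{full}), the Hessian of $C_0$ on $\B$ is bounded independently of $P$. So $C_0(c+d)=C_0(c)+\sum_ig_id_i+O(\|r\|^2)$ for $c+d\in\B$. The minimization in (\ref{mid}) then separates over the taps, and
\[
\min_{|d_i|\le r_i}\Big(g_id_i-\frac P2(r_i^2-d_i^2)\Big)=-r_i|g_i|-\frac{\big((Pr_i-|g_i|)^+\big)^2}{2P}.
\]
Finally, $\min_hG(S_c,h)\le C_{TI}\le\min_hC_0(h)$. The function $G(S_c,\cdot)$ touches $C_0$ from below at $c$, so it has the same gradient there. Its Hessian is bounded because $S_c/(1+S_c|f_h|^2)\le4/\alpha^2$. This proves (\ref{l1}), and (\ref{l2}) follows by subtraction.

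\section*{Appendix C; Proof of Lemma~\ref{saddle}}
In both cases $\phi_\mu(\omega,s)$ is even in $\omega$ and jointly continuous, with the weak topology on $\mu$. As a function of $s$ it is either identically zero, or strictly increasing and strictly concave. The first alternative requires $f_\mu(\omega)=0$. This happens at only finitely many $\omega$ in a period, because the mean of $\mu$ lies in $\B$ and so is nonzero. Moreover $\partial_s\phi_\mu<1/(2s)$.

It follows that $\phi_\mu(\omega,s)-s/(2\Theta)$ has a unique maximizer $S_{\mu,\Theta}(\omega)$ over $s\geq0$, and that it lies in $[0,\Theta]$. By uniqueness, the maximizer is jointly continuous in $(\mu,\Theta,\omega)$. As $\Theta\to\infty$, it tends to infinity outside the finite set above. So some $\Theta$ gives $\av{S_{\mu,\Theta}}=P$. The spectrum $S=S_{\mu,\Theta}$ then attains $V(\mu)>0$ and satisfies (\ref{kkt}).

As a supremum of continuous functions, $V$ is lower semicontinuous. It therefore has a minimizer $\mu$ on the compact set of probability measures on $\B$. Keep the corresponding $\Theta$ fixed, and put $\mu_\epsilon=(1-\epsilon)\mu+\epsilon\delta_h$ and $S_\epsilon=S_{\mu_\epsilon,\Theta}$. Pointwise maximality gives
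\[
V(\mu_\epsilon)\le\av{\phi_{\mu_\epsilon}(\cdot,S_\epsilon)}+\frac{P-\av{S_\epsilon}}{2\Theta},\qquad V(\mu)\ge\av{\phi_\mu(\cdot,S_\epsilon)}+\frac{P-\av{S_\epsilon}}{2\Theta}.
\]
Hence $\av{\phi_{\mu_\epsilon}(\cdot,S_\epsilon)-\phi_\mu(\cdot,S_\epsilon)}\ge0$. Divide by $\epsilon$ and let $\epsilon\downarrow0$. Since $S_\epsilon\to S$ and $\partial_\epsilon\phi_{\mu_\epsilon}(\omega,s)$ is continuous on $[0,1]\times[0,2\pi]\times[0,\Theta]$, we obtain (\ref{first}).

\section*{Appendix D; From random to deterministic codes}
We follow Ahlswede's elimination technique~\cite{Ah}. The energy of a random codeword with its prefix has mean $nP+o(n)$ and variance $O(n)$. Let the transmitter send zeros whenever this energy exceeds $n(P+\eta)$. Write $e(\mathcal C,H)$ for the resulting average error probability of a codebook $\mathcal C$. By Section~V,
\[
\epsilon_n:=\sup_{H\in\mathcal H}\E\,e(\boldsymbol{\mathcal C},H)\to0 .
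\]

Draw $n^2$ independent codebooks. Restricting each tap to a grid of mesh $1/n$ leaves $\exp(O(n\ln n))$ matrices in $\mathcal H$. For each of them, Hoeffding's inequality shows that the error averaged over the codebooks exceeds $\epsilon_n+n^{-1/4}$ with probability at most $\exp(-2n^{3/2})$. So one choice of codebooks meets this bound on the whole grid. Rounding the taps to the grid moves a noiseless output by at most $(k+1)\sqrt{(P+\eta)/n}$. This changes the output law by $O(n^{-1/2})$ in total variation. The averaged error thus vanishes uniformly on $\mathcal H$.

Make the index of the codebook part of the message, and send its $\lceil2\log_2n\rceil$ bits first. Since $0\notin\B$, some tap $i$ has $|c_i|>r_i$. Send each bit as $\lceil\sqrt n\,\rceil$ equal pulses $\pm1$, each followed by $k$ zeros. The receiver adds the outputs at delay $i$ from these pulses and compares the sign of the sum with that of $c_i$. For every tap array, it errs with probability at most $\exp(-(|c_i|-r_i)^2\sqrt n/2)$ per bit.

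This preamble has length and energy $o(n)$. Appending $\lceil2\eta n/P\rceil$ zeros restores the power constraint for large $n$. We obtain deterministic codes whose rate tends to $R/(1+2\eta/P)$ and whose error probability vanishes uniformly over tap arrays, hence over their laws. Letting $\eta\downarrow0$ and $R\uparrow C_L$ completes the proof.

\end{document}
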